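# Exact Rates for $L_2$Boosting with Trees and Tree-type Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the mean squared error of $L_2$Boosting with least squares trees as a function of the sample size, the number of iterations, the number $d$ of terminal nodes and the minimal node size. For interactions of order $q$, consistency is known to hold with $d=q+1$. We show that boosted regression trees with small nodes converge as if the dimension were $\max(q,3q+1-d)$ rather than $q$. Thus $2q+1$ terminal nodes are necessary for the minimax rate, both for Hölder functions and for functions with jumps. With enough shrinkage they are also sufficient, for smoothness up to $q/4$ and for jumps when $q\ge3$. Boosted $\pm1$-trees follow a different law: for moderately smooth Hölder functions they are optimal already with $q+1$ terminal nodes, while for jumps they are suboptimal at every fixed size.

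**Key Words:** boosting, bounded variation, early stopping, matching pursuit, minimax rate, nonparametric regression, tree size

**Heading:** Rates for Tree Boosting

## 1 Introduction

$L_2$Boosting (Friedman, 2001), or matching pursuit (Mallat and Zhang, 1993), repeatedly fits a base learner to the current residuals. Bühlmann (2002) established its consistency with tree-type learners. In his results, trees with $q+1$ terminal nodes recover interactions of order $q$, provided that each node holds many more than $n^{2/3}$ observations and that $o(\log n)$ iterations are used. Interaction order is also the usual guide to tree size (Hastie et al., 2009, section 10.11). Bühlmann went on to ask which tree-type learner should be preferred. From heuristics and experiments he concluded that regression trees and rectangle indicators cannot be ranked in general, and that $\pm1$-trees are a poor choice for estimating regression functions or conditional probabilities.

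All these learners are consistent, so a comparison needs matching upper and lower bounds on their rates. Later work on early stopping gives consistency and general upper bounds (Zhang and Yu, 2005; Bickel et al., 2006). Minimax rates are known for boosting with smoothing splines and kernels (Bühlmann and Yu, 2003; Wei et al., 2019). There are also rates for procedures which constrain, relax or refit the coefficients (Blanchard et al., 2003; Barron et al., 2008; Fang et al., 2021; Schuler et al., 2022). Ki and Guntuboyina (2026) obtain nearly minimax rates for constrained least squares over tree ensembles, and leave the iterative algorithm open. The distinction matters, since matching pursuit can be polynomially slower than the best approximation (Klusowski and Siegel, 2025).

We obtain the error curve of the iterative algorithm itself, with matching bounds. It has three consequences.

1. Each terminal node added between $q+1$ and $2q+1$ improves the exponent. With small nodes, the minimax exponent is reached exactly at $2q+1$.
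2. The minimal node size also enters the exponent. With $q+1$ terminal nodes and a minimal node size of about $n^{2/3}$, optimal stopping gives five sixths of the minimax exponent for Hölder functions.
3. With at most $2q$ terminal nodes, $\pm1$-trees are polynomially *better* than regression trees with small nodes.

Our upper bound builds on two ideas from approximation theory. One is the argument of DeVore and Temlyakov (1996) which links the residual norm to the sum of the step lengths. Livshits (2004, 2007) showed that noiseless matching pursuit has the optimal order on sufficiently rough classes, and our condition (C) plays the same role. The other idea is approximation by tensor Haar functions on a hyperbolic cross (see Dũng et al., 2018). The lower bounds rest on two new estimates: how little of an interaction a tree with $d$ terminal nodes can fit in one step, and how much noise it must fit.

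## 2 $L_2$Boosting and four base learners

The data $(X_i,Y_i)$, $i=1,\ldots,n$, are i.i.d. with $X_i\in(0,1]^p$ and $f(x)=\mathbb E[Y|X=x]$. A partition of $(0,1]^p$ by a binary tree with axis-parallel splits is *admissible* if it has at most $d$ cells and each cell contains at least $N$ observations. Its cells are called admissible rectangles. Following Bühlmann (2002), we consider four classes of functions.

- **Regression trees:** functions which are constant on the cells of an admissible partition.
- **Rectangle indicators:** $\theta\mathbf 1_{\mathcal R}$, with $\mathcal R$ admissible.
- **Complementary rectangles:** $\theta_1\mathbf 1_{\mathcal R}+\theta_2\mathbf 1_{\mathcal R^c}$, with $\mathcal R$ admissible.
- **$\pm1$-trees:** real multiples of $\{-1,1\}$-valued trees with at most $d$ cells. Here no node size is imposed, and all cells of such trees count as admissible.

**$L_2$Boosting algorithm**

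*Step 1.* Choose one of the four classes and a shrinkage factor $\nu\in(0,1]$. Put $F_0=0$.

*Step 2.* Given $F_m$, let $\hat g_m$ minimize $\sum_i(Y_i-F_m(X_i)-g(X_i))^2$ over the class. Put $F_{m+1}=F_m+\nu\hat g_m$.

*Step 3.* Return to Step 2 with $m+1$ in place of $m$.

The minimization is exact, as in formulae (2.1) and (2.4) of Bühlmann (2002). Ties, including the position of a split between two observations, may be resolved in any way.

We shall assume $|f|\le1$. Let $\bar F_m$ be $F_m$ truncated to $[-2,2]$, and put
$$\mathrm{MSE}_m=\mathbb E_X|\bar F_m(X)-f(X)|^2,$$
where $X$ is a new predictor. Truncation is used only for prediction. It can only reduce the error, so our lower bounds also hold without it.

## 3 Rates of convergence

We write $A\lesssim B$ if $A\le(\log n)^CB$ for large $n$ and a constant $C$, and $A\approx B$ if $A\lesssim B\lesssim A$. Fix a constant $c_0\geq 1$, an interaction order $2\le q\le p$, and $d\ge q+1$.

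(A) The density of $X$ lies between $1/c_0$ and $c_0$. The error $\varepsilon=Y-f(X)$ satisfies $\mathbb E[\varepsilon^2|X]\ge1/c_0$ and $\mathbb E[e^{u\varepsilon}|X]\le e^{c_0u^2}$ for all real $u$.

(B) We have $1/\log n\le\nu\le1$. For the first three learners, $(\log n)^\kappa\le N\le n/\log n$, where $\kappa$ is a sufficiently large constant.

Assumption (A) includes two-class problems whose conditional probabilities are bounded away from 0 and 1.

We consider functions
$$f(x)=\sum_{|S|=q}f_S(x_S),\qquad |f|\le1,$$
where $S$ runs over subsets of $\{1,\ldots,p\}$. Since a minimal node size forbids splits close to the boundary, we take each $f_S$ to be flat there: its value does not change when one coordinate moves within $(0,1/8]$ or within $(7/8,1]$. There are two classes, each with a pair of indices $(a,s)$.

- **Hölder class $\mathcal H^\alpha$**, with $(a,s)=(2\alpha,0)$. The derivatives of $f_S$ of order at most $\lceil\alpha\rceil-1$ are bounded by $c_0$. Those of the highest order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $c_0$.
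- **Bounded variation class $\mathcal{BV}$**, with $(a,s)=(1,1)$. Here $|f_S|\le c_0$, and $\int|f_S(x+he_i)-f_S(x)|\,dx\le c_0h$ for all $i$ and $h>0$. The integral is over those $x$ for which both points lie in the cube. This class allows jumps along surfaces.

The minimax rates are, up to logarithmic factors, $n^{-2\alpha/(2\alpha+q)}$ (Stone, 1982) and $n^{-1/q}$ (cf. Korostelev and Tsybakov, 1993). The latter lower bound comes from a layer of cubes of side $n^{-1/q}$, each of which is empty with probability bounded away from zero.

For the first three learners put
$$j=\min(d-q-1,\,q),\qquad D=2q-j=\max(q,\,3q+1-d).$$
**For $\pm1$-trees, read $N=n$, $j=0$ and $D=2q$ in all formulae.** Define
$$b(m)=\max\Big\{m^{-\frac a{D-s}},\Big(\frac N{nm}\Big)^{\frac a{2q-s}}\Big\},\qquad v(m)=\min\Big\{\frac mn,\Big(\frac m{nN}\Big)^{1/2}\Big\},\tag{3.1}$$
and $M_n=nN/(\log n)^\kappa$. Note that $M_n\ge n$. Theorem 1 needs one more condition.

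(C) $\quad 2a\le(2-\nu+1/\log n)(D-s-a)$.

Condition (C) holds for every $\nu$ if $\alpha\le D/6$, or if $D\ge4$ in the case of $\mathcal{BV}$. With $\nu=1/\log n$, it holds if $\alpha\le D/4$, or if $D\ge3$, respectively.

Some members of a class are easier to estimate than others. For $|S|=q$ and $h\le1/16$, let $\Delta_h$ be the product over $i\in S$ of the difference operators $g\mapsto g(\cdot+he_i)-g$. Let $\Omega=\{x\in(0,1]^p:1/16\le x_i\le7/8\text{ for }i\in S\}$. We call $f$ *extremal* if, for some $S$ and $C$ and all small $h=2^{-l}$,
$$\mathrm{vol}\{x\in\Omega:|\Delta_hf(x)|\ge h^{(a-s)/2}/y\}\ge h^s/y\tag{3.2}$$
holds with $y=l^C$. Section 4.4 gives examples. In particular, every function in $\mathcal{BV}$ which jumps across a smooth oblique surface is extremal.

**Theorem 1** *Assume (A), (B) and (C), and let $f$ belong to $\mathcal H^\alpha$ or $\mathcal{BV}$. For each of the four learners, with probability tending to one, the following hold simultaneously for $1\le m\le M_n$.*

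*(i) $\mathrm{MSE}_m\lesssim b(m)+v(m)$.*

*(ii) $\mathrm{MSE}_m\approx v(m)$ whenever $v(m)\ge(\log n)^Cb(m)$, for a suitable constant $C$.*

*(iii) If $f$ is extremal, then $\mathrm{MSE}_m\approx b(m)+v(m)$.*

*Statements (i) and (ii) are uniform over the class.*

Let $m_n$ be the real solution of $b(m)=v(m)$, and put $r_n=b(m_n)$. The worst-case lower bound $r_n$ needs no restriction on the smoothness.

**Theorem 2** *Assume (A) and (B), and consider $\mathcal{BV}$ or $\mathcal H^\alpha$ with any $\alpha>0$. For each of the four learners there are functions $f=f_n$ in the class such that, with probability tending to one,*
$$\min_{0\le m\le M_n}\mathrm{MSE}_m\gtrsim r_n.$$

**Corollary 1** *Assume (A), (B) and (C). Let $\hat m\le M_n$ minimize the squared error of $\bar F_m$ on an independent validation sample of size $n$. Then $\mathrm{MSE}_{\hat m}\lesssim r_n$ with probability tending to one, uniformly over the class. For extremal $f$, we have $\mathrm{MSE}_{\hat m}\approx r_n$.*

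**Corollary 2** *For the first three learners with $N\approx1$,*
$$r_n\approx n^{-2\alpha/(2\alpha+D)}\ \text{ on }\mathcal H^\alpha,\qquad r_n\approx n^{-1/D}\ \text{ on }\mathcal{BV}.$$
*Thus, under (A) and (B), every stopping rule bounded by $M_n$ misses the minimax rate by a power of $n$ when $d\le2q$. When $d\ge2q+1$ and (C) holds, validation attains the minimax rate up to a logarithmic factor.*

The proofs are in section 6.

**Remark 1.** Smoothness $\alpha>1$ is allowed. A single piecewise constant tree cannot exploit it, but boosting does. This is a multivariate counterpart, for trees, of the adaptation to higher smoothness which Bühlmann and Yu (2003) found for splines.

**Remark 2.** The proof of Theorem 1(i) covers all $1\le N\le n/\log n$ and $m\le nN$. The condition $N\ge(\log n)^\kappa$ serves only to transfer overfitting from the design points to new points. Without it, the lower bounds hold for $\mathrm{MSE}_m+n^{-1}\sum_i(F_m(X_i)-f(X_i))^2$.

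## 4 Tree size, node size and the choice of learner

Equating each term of $b$ with each term of $v$ gives
$$r_n=\max\Big\{\min\big(n^{-\frac a{a+D-s}},(nN)^{-\frac a{2a+D-s}}\big),\ \min\big((N/n^2)^{\frac a{a+2q-s}},n^{-\frac{2a}{2a+2q-s}}\big)\Big\}.\tag{4.1}$$
In this section, statements that a rate is attained presuppose (C).

### 4.1 The number of terminal nodes

The value of $D$ has a simple interpretation. Take a bump of width $h$ which has mean zero along each of $q$ coordinates. A rectangle needs a face in each of these coordinates to be correlated with the bump at all. A cell of the tree has at most $d-1$ faces inside the cube, so it can be narrow in only $j$ of the $q$ coordinates. One step therefore removes a fraction of order $h^{q-j}$ of the squared norm of the bump. Fitting $h^{-q}$ bumps takes $h^{-D}$ steps.

Meanwhile, two faces suffice to cut out a thin slab and fit the noise in it. Each step thus adds variance of order $1/n$, however little signal it fits.

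For example, take $p=q=4$, $N\approx1$ and $\nu=1$, and let $f$ be a nonzero multiple of the indicator of a ball inside $(1/8,7/8)^4$. Regression trees with $d=5,6,7,8,9$ have the rates
$$n^{-1/8},\quad n^{-1/7},\quad n^{-1/6},\quad n^{-1/5},\quad n^{-1/4}.$$
Larger fixed values of $d$ leave the exponent at $1/4$.

### 4.2 The minimal node size

Let $N\approx n^\zeta$ with $0\le\zeta<1$. On $\mathcal H^\alpha$, formula (4.1) reduces to
$$r_n=\max\Big\{n^{-\frac{2\alpha}{2\alpha+q}},\ \min\big(n^{-\frac{2\alpha}{2\alpha+D}},(nN)^{-\frac{2\alpha}{4\alpha+D}}\big)\Big\}.$$
The exponent is minimax if and only if $d\ge2q+1$ or $\zeta\ge1-j/(2\alpha+q)$. Large nodes can therefore compensate for missing terminal nodes, except when $d=q+1$. For $d=q+1$ and $\zeta=2/3$, the exponent is $\frac56\cdot\frac{2\alpha}{2\alpha+q}$.

On $\mathcal{BV}$, large nodes cannot restore the minimax exponent. It is attained if and only if $d\ge2q+1$ and $\zeta=0$.

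### 4.3 Comparing the learners

**Regression trees, rectangle indicators and complementary rectangles.** For given $d$ and $N$, these share the error curve (3.1). At a fixed noise level and for extremal $f$, their errors differ by at most logarithmic factors.

**$\pm1$-trees.** For every $d\ge q+1$ the curve is $m^{-a/(2q-s)}+\sqrt m/n$. The resulting rate is minimax on $\mathcal H^\alpha$, and it is $n^{-2/(2q+1)}$ on $\mathcal{BV}$. Since
$$\frac1{q+1}<\frac2{2q+1}<\frac1q,$$
they beat regression trees with small nodes on both classes when $d\le2q$, and they lose on $\mathcal{BV}$ when $d\ge2q+1$. They are slow, however: $m_n\approx(nr_n)^2$, whereas regression trees with small nodes have $m_n\approx nr_n$.

### 4.4 Extremal functions

**Jumps.** Let $x_0$ be an interior point of $\Omega$. Suppose that $f=f_0+f_1\mathbf 1_{[\psi>0]}$ near $x_0$, where $f_0,f_1$ are continuous, $\psi$ is $C^1$, $\psi(x_0)=0$, $f_1(x_0)\ne0$, and $\partial_i\psi(x_0)\ne0$ for all $i\in S$.

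For $x$ in a small fixed neighbourhood of $x_0$, consider the $2^q$ points which enter $\Delta_hf(x)$. At one of them, with offset independent of $x$, the value of $\psi$ exceeds all the others by at least $ch$. This value lies in $(0,ch)$ on a set of $x$ of volume at least $c'h$. On that set exactly one of the points has $\psi>0$, so $|\Delta_hf|\ge|f_1(x_0)|/2$ for small $h$. This gives (3.2) for $\mathcal{BV}$.

**Hölder functions.** Let $\alpha\le q$, and let $\chi$ be smooth, supported in $(1/8,7/8)^q$ and equal to 1 on $[1/4,3/4]^q$. For small $c$,
$$f(x)=c\,\chi(x_1,\ldots,x_q)\sum_{l\ge4}l^{-2}2^{-l\alpha}\prod_{i\le q}\sin(2^l\pi x_i)$$
belongs to $\mathcal H^\alpha$, and $|\Delta_hf|\le Ch^\alpha$. On $[1/4,1/2]^q$, the mixed differences of the summands are orthogonal. For $h=2^{-l}$, the operator $\Delta_h$ multiplies the $l$th summand by $(-2)^q$. Hence $\int|\Delta_hf|^2\ge c'l^{-4}h^{2\alpha}$ on this cube. Together with the uniform bound, this gives (3.2).

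## 5 Conclusions

Interaction order $q$ calls for $q+1$ terminal nodes if the goal is consistency. For boosted regression trees with small nodes, it calls for $2q+1$ if the goal is the optimal rate. Table 5.1 collects the exponents.

| learner | $d$ | $N$ | $\mathcal H^\alpha$ | $\mathcal{BV}$ |
|---|---|---|---|---|
| trees, rectangles | $q+1\le d\le2q$ | $\approx1$ | $\frac{2\alpha}{2\alpha+3q+1-d}$ | $\frac1{3q+1-d}$ |
| trees, rectangles | $\ge2q+1$ | $\approx1$ | $\frac{2\alpha}{2\alpha+q}$ | $\frac1q$ |
| trees, rectangles | $q+1$ | $\approx n^{2/3}$ | $\frac56\cdot\frac{2\alpha}{2\alpha+q}$ | $\frac5{6q+3}$ |
| trees, rectangles | $\ge2q+1$ | $\approx n^{2/3}$ | $\frac{2\alpha}{2\alpha+q}$ | $\frac2{2q+1}$ |
| $\pm1$-trees | $\ge q+1$ | unrestricted | $\frac{2\alpha}{2\alpha+q}$ | $\frac2{2q+1}$ |

Table 5.1: The exponent $\beta$ in the exact rate $n^{-\beta}$, under (A)–(C). The second row is minimax.

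Three matters remain open. We do not know the exact rate when (C) fails, although Theorem 2 still gives a lower bound. We do not treat the test error after more than $M_n$ iterations. Finally, the results concern exact least squares selection and do not cover its approximation by top-down splitting.

## 6 Proofs

Let $P$ and $P_n$ be the true and the empirical distribution of $X$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always refer to $L_2(P_n)$. Put $w=N/n$ and $\eta=1/\log n$. A *dyadic number* is an integer power of 2.

The letters $c,C$ denote positive constants, and $\Lambda,\Lambda_0,\Lambda_1,\ldots$ denote fixed powers of $\log n$. None of them depends on $\kappa$, which is chosen last, and $n$ is large throughout. With $\ell(F)=\min(|F-f|,1)^2$ we have
$$P\ell(F_m)\le\mathrm{MSE}_m\le9P\ell(F_m).$$

### 6.1 Uniform bounds

Let $\mathcal G(m,W)$ consist of the sums $\sum_l\theta_l\mathbf 1_{\mathcal R_l}$ of at most $dm$ rectangle indicators with $\sum_l|\theta_l|\le W$. Put
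$$\xi(m,W)=1/n+\min\{m/n,(W/n)^{2/3}\}.$$
For a dyadic number $K\in[\log^2n,\,n/\log^2n]$, a *$K$-slab* is a set $\{x:x_1\in I\}$, where $I\subset(1/8,7/8]$ is a dyadic interval of length $1/K$. Let $\Pi_K$ be the orthogonal projection in $L_2(P_n)$ onto the span of the indicators of the $K$-slabs.

**Lemma 1** *Under (A), the following hold with probability tending to one, uniformly in $|f|\le1$.*

*(i) $\|Y\|+\|\varepsilon\|\le C$ and $\max_i|\varepsilon_i|\le\log n$. Every rectangle satisfies $P_n(\mathcal R)\le2P(\mathcal R)+C\log n/n$, and likewise with $P$ and $P_n$ exchanged.*

*(ii) $\|\Pi_K\varepsilon\|^2\ge cK/n$ for all $K$ as above.*

*(iii) Let $0\le m,W\le n^2$, $F\in\mathcal G(m,W)$ and $\xi=\xi(m,W)$. Let $\Phi$ be the identity, truncation to $[-1,1]$, or one of the $\Pi_K$. With $z=\|\Phi(F-f)\|$,*
$$|\langle\varepsilon,\Phi(F-f)\rangle|\lesssim\xi^{1/2}z+\xi^{3/4}z^{1/2}+\xi n^{-1/2}\lesssim\xi^{1/2}z+\xi.$$

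*(iv) For all such $F$, $P_n\ell(F)\lesssim P\ell(F)+(1+W)/n$, and likewise with $P$ and $P_n$ exchanged.*

Proof: Let $L=\lceil5\log_2n\rceil$. With probability $1-O(n^{-3})$, in each coordinate no two observations fall in the same dyadic interval of length $2^{-L}$. Every face of a rectangle can then be moved to an adjacent multiple of $2^{-L}$ without changing which observations the rectangle contains. This leaves $F$ unchanged on the sample and outside a set of probability $O(n^{-3})$. We may therefore assume that all rectangles lie on this grid. There are at most $n^C$ of them, so the last part of (i) follows from Bernstein's inequality and a union bound. The other parts of (i) are immediate from (A).

For (ii), condition on the predictors. All slabs are nonempty by (i). The variable $n\|\Pi_K\varepsilon\|^2$ is the sum of the squares of $3K/4$ independent centred variables, whose variances are at least $1/c_0$ and whose fourth moments are bounded. By Chebyshev's inequality the assertion fails with probability $O(1/K)$. Now sum over $K$.

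For (iii) and (iv) we approximate $F$ in the supremum norm. A grid rectangle is a disjoint union of at most $(2L)^p$ products of dyadic intervals of length at least $2^{-L}$. Hence $F=\sum_Qc_Q\mathbf 1_Q$ over such products, with at most $dm(2L)^p$ terms and $\sum|c_Q|\le(2L)^pW$. Each point lies in $(L+1)^p$ of the sets $Q$.

For a dyadic number $u\in[n^{-2},n^3]$, define $F^u$ by rounding every $c_Q$ towards zero to a multiple of $u/(L+1)^p$. Then $|F-F^u|\le u$ everywhere, and $F^u$ has at most
$$k(u)=\lceil\Lambda(1+\min(m,W/u))\rceil$$
nonzero terms. Let $\mathcal N_k$ be the set of all such rounded functions with at most $k$ terms, over all $F$ and $u$. This set is not random, and $\log|\mathcal N_k|\le Ck\log n$.

Condition on the predictors again. By the sub-Gaussian tail bound and a union bound, with probability tending to one,
$$|\langle\varepsilon,V\rangle|\le C(k\log n/n)^{1/2}\|V\|$$
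for all $k\ge1$, all $\Phi$, and all $V$ of the form $\Phi(G-f)$ or $\Phi(G-f)-\Phi(G'-f)$ with $G,G'\in\mathcal N_k$.

Each $\Phi$ is a contraction. Let $u_0$ be the least dyadic number with $u_0\ge\max(z,n^{-2})$. Telescope $\Phi(F-f)$ along $F^{u_0},F^{u_0/2},\ldots$ down to the smallest permitted $u$. The first term has norm at most $2u_0$, the increment from $2u$ to $u$ has norm at most $3u$, and the remainder has norm at most $2n^{-2}$. Thus
$$|\langle\varepsilon,\Phi(F-f)\rangle|\lesssim n^{-2}+\sum_{u\le u_0}u\sqrt{k(u)/n}\lesssim n^{-2}+u_0\xi^{1/2}+u_0^{1/2}\xi^{3/4}.$$
Since $u_0\le2(z+n^{-2})$ and $\xi\ge1/n$, this proves (iii).

Finally, let $y\in[1/n,1/2]$ be dyadic. By Bernstein's inequality and a union bound, all sets $A=\{|G-f|>y\}$ with $G\in\mathcal N_k$ satisfy $P_n(A)\le2P(A)+Ck\log n/n$, and likewise with $P$ and $P_n$ exchanged. Taking $G=F^{y/2}$ gives
$$P_n(|F-f|>2y)\lesssim P(|F-f|>y/2)+(1+W/y)/n,$$
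and the same with $P$ and $P_n$ exchanged. Multiply by $y^2$ and sum over $y$ to obtain (iv). $\square$

From now on we work on the event of Lemma 1.

### 6.2 Basic properties of the iteration

Let $\lambda(U)$ be the norm of the least squares fit of the learner to a vector $U$. Put $\omega(\mathcal R)=\max(P_n(\mathcal R),w)^{1/2}$, which equals 1 for $\pm1$-trees. Each learner class is a union of linear spaces, and the fit is the longest of the projections onto them. Therefore
$$|\langle U,g\rangle|\le\lambda(U)\|g\|,\qquad|\langle U,\mathbf 1_{\mathcal R}\rangle|\le\lambda(U)\,\omega(\mathcal R)\tag{6.1}$$
for $g$ in the class and $\mathcal R$ admissible. For $\pm1$-trees, the second bound holds because $\mathbf 1_{\mathcal R}$ is the average of $1$ and $2\cdot\mathbf 1_{\mathcal R}-1$.

Define
$$U_m=Y-F_m,\quad\lambda_m=\lambda(U_m),\quad t_m=\nu\sum_{k<m}\lambda_k,\quad T_m=\|U_m\|^2-\|\varepsilon\|^2,\quad E_m=\|F_m-f\|^2.$$
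Thus $t_m$ is the length of the boosting path, and $T_m$ is the excess training error. The projection property and the Cauchy–Schwarz inequality give, for $k\le m$,
$$T_k-T_{k+1}=\nu(2-\nu)\lambda_k^2,\qquad(t_m-t_k)^2\le m(T_k-T_m).\tag{6.2}$$
In particular $T_m\le C$, $\lambda_m\le C$ and $t_m\le C\sqrt m$.

Each $\hat g_k$ is constant on the cells of an admissible partition, and its value $\theta$ on a cell $\mathcal R$ satisfies $|\theta|\omega(\mathcal R)\le\lambda_k$. Hence
$$F_m=\sum_{l\le dm}\theta_l\mathbf 1_{\mathcal R_l},\qquad\sum_l|\theta_l|\,\omega(\mathcal R_l)\le d\,t_m,\tag{6.3}$$
with admissible $\mathcal R_l$. So $F_m\in\mathcal G(m,W_m)$, where $W_m/n=d\,t_m/\sqrt{nN}$. We consider only $m\le nN$, so that $W_m\le Cn$ and Lemma 1 applies. The numbers $\xi_m=\xi(m,W_m)$ are nondecreasing in $m$.

Since $T_m=E_m-2\langle\varepsilon,F_m-f\rangle$, Lemma 1(iii) gives
$$|T_m-E_m|\le\eta E_m+\Lambda\xi_m,\quad\text{hence}\quad T_m\ge-\Lambda\xi_m,\quad E_m\lesssim\max(T_m,0)+\xi_m.\tag{6.4}$$

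We also need the following implication, for $m\ge1$ and $y\ge0$:
$$t_m^2\lesssim m(y+\xi_m)\quad\Longrightarrow\quad\xi_m\lesssim y+v(m),\quad t_m^2\lesssim m(y+v(m)).\tag{6.5}$$
This is clear if $\xi_m\le y$. Otherwise $\xi_m^3\lesssim n^{-3}+t_m^2/(nN)\lesssim\xi_mm/(nN)$. Together with $\xi_m\le2m/n$, this gives $\xi_m\lesssim v(m)$.

**Lemma 2** *Let $Q=\{x:x_i\in I_i\text{ for }i\in S\}$, where the $I_i$ are dyadic intervals with endpoints in $\{0,1\}\cup[1/8,7/8]$. If $J\subseteq S$ and $|S|+|J|\le d-1$, then for all $U$,*
$$|\langle U,\mathbf 1_Q\rangle|\lesssim\lambda(U)\Big(\prod_{i\in J}|I_i|+w\Big)^{1/2}.$$

Proof: Consider the first three learners. Put $\bar w=C_1(N+\log n)/n$ with a large constant $C_1$, so that $\bar w\lesssim w$ and $\bar w\to0$. By repeated doubling, choose dyadic intervals $I_i'\supseteq I_i$, $i\in J$, such that $u=\prod_{i\in J}|I_i'|$ satisfies
$$\bar w\le u\le\prod_{i\in J}|I_i|+2\bar w.$$
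Put $I_i'=(0,1]$ for $i\in S\setminus J$. All endpoints still lie in $\{0,1\}\cup[1/8,7/8]$.

Either $I_i=I_i'$, or $I_i$ lies in one half of $I_i'$. In the second case, $I_i$ is the difference of two subintervals of $I_i'$ which both contain the other half. Consequently $\mathbf 1_Q$ is a signed sum of at most $2^{|S|}$ indicators of rectangles $\mathcal R$ with volumes between $2^{-|S|}u$ and $u$. Each has at most $|S|+|J|$ faces inside the cube, all at positions in $[1/8,7/8]$.

Splitting along these faces one at a time makes $\mathcal R$ a cell of a tree with at most $d$ cells. Each other cell has one side of length at least $1/8$, and its remaining sides contain those of $\mathcal R$. Its volume is therefore at least $\mathrm{vol}(\mathcal R)/8$. By Lemma 1(i), the partition is admissible if $C_1$ is large, and $\omega(\mathcal R)^2\le Cu$. Now apply (6.1).

For $\pm1$-trees, $w=\omega=1$ and no node size is imposed. The same decomposition applies with all $I_i'=(0,1]$. $\square$

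### 6.3 Upper bounds

Put
$$\mu(h)=h^{-(D-s)}+wh^{-(2q-s)},\qquad\tau(h)^2=h^a\mu(h)=h^{a+s-2q}(h^j+w).$$
By (3.1),
$$\mu(h)\ge m\quad\text{when }h^a=b(m).\tag{6.6}$$

In this subsection we assume (C), so that $\tau$ is decreasing. For $t\ge1$ define
$$B(t)=\max\{t^{-\gamma_0},(\sqrt w/t)^{\gamma_1}\},\qquad\gamma_0=\frac{2a}{D-s-a},\quad\gamma_1=\frac{2a}{2q-s-a}.$$
We have $\gamma_1\le\gamma_0\le2-\nu+\eta$. Thus $B$ is decreasing and $t^{\gamma_0}B(t)$ is nondecreasing. Substitution shows that
$$\tau(h)^2\le2t^2\ \text{ when }h^a=B(t),\qquad B\big(\sqrt{mb(m)}\big)=b(m).\tag{6.7}$$

**Lemma 3** *For $1\le t\le n^2$ there is a nonrandom function $g_t$ such that $P(f-g_t)^2\lesssim B(t)$, and $|\langle U,g_t\rangle|\lesssim t\lambda(U)$ for all $U$.*

Proof: It suffices to treat one component $\varphi=f_S$. Let $A_k^{(i)}$ average coordinate $i$ over the dyadic intervals of length $2^{-k}$, with respect to Lebesgue measure, and let $A_{-1}^{(i)}=0$. For $l\in\{0,1,\ldots\}^q$ put
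$$\varphi_l=\prod_i\big(A^{(i)}_{l_i}-A^{(i)}_{l_i-1}\big)\varphi,\qquad u_l=2^{-(l_1+\cdots+l_q)/q}.$$
Then $\varphi=\sum_l\varphi_l$ is the orthogonal tensor Haar expansion. For $l_i\ge1$, the $i$th factor is, up to sign, half an average of first differences with step $2^{-l_i}$.

For a given $l$, order the coordinates so that $l_1\ge\cdots\ge l_q$. In the Hölder case, (C) implies $k:=\lceil\alpha\rceil\le q$. Using the differences in the first $k$ coordinates gives
$$|\varphi_l|\le C2^{-(l_1+\cdots+l_{k-1})-(\alpha-k+1)l_k}\le Cu_l^\alpha.$$
In the case of $\mathcal{BV}$ we have $|\varphi_l|\le C$ and $\int|\varphi_l|\le C2^{-l_1}\le Cu_l$. In both cases,
$$\int\varphi_l^2\le Cu_l^a,\qquad\int|\varphi_l|\le Cu_l^{(a+s)/2}.$$

Let $h^a=B(t)$ and $g_t=\sum_{u_l\ge h}\varphi_l$. Since $h\ge n^{-C}$, this sum has $\lesssim1$ terms. Orthogonality and (A) give $P(\varphi-g_t)^2\lesssim h^a$.

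Write $\varphi_l=\sum_Qc_Q\mathbf 1_Q$, where $Q$ runs over the dyadic rectangles with sides $2^{-l_i}$. Then $\sum|c_Q|\le Cu_l^{(a+s)/2-q}$. Flatness near the boundary implies that $c_Q=0$ unless all endpoints of $Q$ lie in $\{0,1\}\cup[1/8,7/8]$. Apply Lemma 2, with $J$ indexing the $j$ shortest sides, whose product is at most $u_l^j$. This gives
$$|\langle U,\varphi_l\rangle|\lesssim\lambda(U)\tau(u_l)\le\lambda(U)\tau(h)\qquad(u_l\ge h).$$
Sum over $l$ and use (6.7). $\square$

By Markov's inequality and the sub-Gaussian bound, with probability tending to one,
$$\|f-g_t\|^2\lesssim B(t),\qquad|\langle\varepsilon,g_t-f\rangle|\lesssim B(t)+1/n$$
for all dyadic $t\in[1,n^2]$. We add this to our event.

**Lemma 4** *For $1\le m\le nN$, with $\rho(m)=b(m)+v(m)$, we have $T_m\lesssim\rho(m)$, $E_m\lesssim\rho(m)$ and $t_m^2\lesssim m\rho(m)$.*

Proof: We start from the identity
$$\langle U_k,g_t-F_k\rangle=\tfrac12(E_k+T_k)+\langle f-F_k,g_t-f\rangle+\langle\varepsilon,g_t-f\rangle.$$
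By (6.1) and Lemma 3, the left side is at most $\lambda_k(t_k+\Lambda t)$. The second term on the right is at least $-\eta E_k-\|g_t-f\|^2/\eta$. Using (6.4), we obtain, whenever $T_k\ge0$,
$$\lambda_k(t_k+\Lambda_0t)\ge(1-2\eta)T_k-\Lambda_0\big(B(t)+\xi_k\big).\tag{6.8}$$
After enlarging $\Lambda_0$, this extends from dyadic $t$ to all $t\in[1,n^2]$.

*Training error in terms of path length.* Put $\bar t_k=1+t_k$ and $\Lambda_1=(\Lambda_0/\eta)^{1+\gamma_0}$. Call $k$ *bad* if $T_k>\Lambda_1(B(\bar t_k)+\xi_k)$. Since $T_k\le C$, a bad $k$ has $\eta\bar t_k/\Lambda_0\ge1$. In particular, $0$ is not bad.

For bad $k$, use (6.8) with $t=\eta\bar t_k/\Lambda_0$. Since $B(t)\le(\Lambda_0/\eta)^{\gamma_0}B(\bar t_k)$, we get $\lambda_k\bar t_k\ge(1-4\eta)T_k$. Let $\gamma=(2-\nu)(1-4\eta)$, so that $\gamma\ge\gamma_0-9\eta$. By (6.2),
$$T_{k+1}\le T_k\Big(1-\gamma\frac{\bar t_{k+1}-\bar t_k}{\bar t_k}\Big)\le T_k\Big(\frac{\bar t_k}{\bar t_{k+1}}\Big)^\gamma.$$
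If $m$ is bad, let $k<m$ be the last index which is not bad. We have $\bar t_{k+1}\le C\bar t_k$ and $\bar t_m^{\,9\eta}\le C$. Therefore
$$T_m\le T_{k+1}(\bar t_{k+1}/\bar t_m)^\gamma\le C\Lambda_1\big(B(\bar t_k)+\xi_k\big)(\bar t_k/\bar t_m)^{\gamma_0}.$$
Since $t^{\gamma_0}B(t)$ is nondecreasing, it follows that for all $m$, bad or not,
$$T_m\lesssim B(\bar t_m)+\xi_m.\tag{6.9}$$

*Path length.* Let $k\le m$ be the last index with $t_k\le t_m/2$. Then $\bar t_k\ge c\,\bar t_m$. By (6.2), (6.4) and (6.9),
$$t_m^2\le4m(T_k-T_m)\lesssim m\big(B(\bar t_m)+\xi_m\big).$$
By (6.7), either $t_m^2\le mb(m)$ or $B(\bar t_m)\le b(m)$. In both cases $t_m^2\lesssim m(b(m)+\xi_m)$. Now (6.5) gives $\xi_m\lesssim\rho(m)$ and $t_m^2\lesssim m\rho(m)$.

*Training error in terms of $m$.* Suppose that $T_m\ge\Lambda_2\rho(m)$, with $\Lambda_2$ sufficiently large. Then the same bound holds for $T_k$, $k\le m$. Inequality (6.8) with $t=\sqrt{mb(m)}$ gives $\lambda_k\gtrsim T_k/\sqrt{m\rho(m)}$. By (6.2) and $\nu\ge\eta$,
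$$1/T_{k+1}-1/T_k\gtrsim1/(m\rho(m))\qquad(k<m).$$
Summation gives $T_m\lesssim\rho(m)$, which therefore holds in all cases. The bound on $E_m$ follows from (6.4). $\square$

### 6.4 Lower bounds

The next three lemmas do not use (C). The first shows that some slab always contains unfitted noise.

**Lemma 5** *For $k\le M_n$, we have $\lambda_k^2\gtrsim1/\{n(1+N\xi_k)\}$.*

Proof: Let $K$ be the least dyadic number exceeding $\Lambda'n\xi_k$, where $\Lambda'\ge\log^2n$ is a power of $\log n$ chosen below. Since $t_k\le C\sqrt k$, we have $\xi_k\le C(\log n)^{-\kappa/3}$. So $K\le n/\log^2n$ if $\kappa$ is large.

Put $Z=\Pi_K\varepsilon$ and $V=\Pi_K(F_k-f)$. Suppose that $\|Z-V\|\le\|Z\|/2$. Then $\|V\|\le2\|Z\|$ and $\langle\varepsilon,V\rangle=\langle Z,V\rangle\ge\|Z\|^2/2$. Lemma 1(iii) gives $\|Z\|^2\lesssim\xi_k$, which contradicts Lemma 1(ii) if $\Lambda'$ is large. Hence
$$\sum_{A\text{ a }K\text{-slab}}\frac{\langle U_k,\mathbf 1_A\rangle^2}{P_n(A)}=\|Z-V\|^2\ge\frac{cK}n.$$
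As $P_n(A)\ge c/K$, some slab has $\langle U_k,\mathbf 1_A\rangle^2\ge c/(nK)$. Since $d\ge3$, Lemma 2 applies with $S=J=\{1\}$ and gives $\langle U_k,\mathbf 1_A\rangle^2\lesssim\lambda_k^2(1/K+w)$. Finally, $Kw\lesssim N\xi_k$. $\square$

**Lemma 6** *There is a power $\Lambda_3$ of $\log n$ with the following property. Let $\Lambda_3\le m\le M_n$, and suppose that some $k\le m/2$ satisfies $T_k\le v(m)/\Lambda_3$ and $t_k^2\le mv(m)$. Then $t_m^2\lesssim mv(m)$ and $P\ell(F_m)\gtrsim v(m)$.*

Proof: Write $v=v(m)$. The factors implicit in $\lesssim$ below do not depend on $\Lambda_3$. By (6.2) and (6.4),
$$t_m^2\le2t_k^2+2m(T_k-T_m)\lesssim m(v+\xi_m).$$
Thus $t_m^2\lesssim mv$ and $\xi_m\lesssim v$ by (6.5), and $E_m\lesssim v$ by (6.4).

Since $nv(1+Nv)\le2m$, Lemma 5 gives $\lambda_i^2\gtrsim v/m$ for all $i\le m$. Hence $T_k-T_m\gtrsim v$. For large $\Lambda_3$ this implies $-T_m\gtrsim v$, and so
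$$\langle\varepsilon,F_m-f\rangle=(E_m-T_m)/2\gtrsim v.\tag{6.10}$$

Let $V$ be $F_m-f$ truncated to $[-1,1]$, and put $z^2=\|V\|^2=P_n\ell(F_m)$. Pointwise, $|F_m-f-V|\le|F_m-f|\,|V|$. Therefore
$$|\langle\varepsilon,F_m-f-V\rangle|\le\max_i|\varepsilon_i|\,E_m^{1/2}z\lesssim v^{1/2}z.$$
With (6.10) and Lemma 1(iii), this gives $v\lesssim v^{1/2}z+v^{3/4}z^{1/2}+vn^{-1/2}$. Hence $z^2\gtrsim v$.

By Lemma 1(iv), $v\lesssim P\ell(F_m)+1/n+W_m/n$. Here $1/n\le v/\sqrt m\le v/\sqrt{\Lambda_3}$. Moreover,
$$\frac m{nN}=v\cdot\max\Big\{\frac1N,\Big(\frac m{nN}\Big)^{1/2}\Big\}\le v(\log n)^{-\kappa/2},$$
so $W_m/n\lesssim v(\log n)^{-\kappa/4}$. For large $\Lambda_3$ and $\kappa$, both terms can be absorbed on the left. $\square$

The last lemma is where a shortage of terminal nodes takes effect.

**Lemma 7** *Suppose that (3.2) holds for some $h\le1/16$ and $y\ge1$. For every $m$, either $P\ell(F_m)\ge ch^a/y^3$ or $t_m\gtrsim\tau(h)/y^2$.*

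Proof: Let $\mathcal R=\prod_iI_i$ be admissible. The integral $\int_\Omega|\Delta_h\mathbf 1_{\mathcal R}|$ is a product of one-dimensional integrals. For $i\notin S$ the factor is $|I_i|\le|I_i|^{1/2}$. For $i\in S$ it is at most $2\min(h,|I_i|)$, and it vanishes unless $I_i$ has an endpoint in $[1/16,15/16]$.

Suppose that the product is not zero, and let $i\in S$. If $I_i$ has just one endpoint in $(0,1)$, then $|I_i|\ge1/16$ and its factor is at most $8h|I_i|^{1/2}$. If it has two, its factor is at most $2(h|I_i|)^{1/2}$. There are at most $d-1$ endpoints in $(0,1)$ altogether. For the first three learners, at most $j$ coordinates in $S$ can therefore have two, and
$$\int_\Omega|\Delta_h\mathbf 1_{\mathcal R}|\le C\min\{h^q,\ h^{q-j/2}\mathrm{vol}(\mathcal R)^{1/2}\}\lesssim\frac{\omega(\mathcal R)h^q}{(h^j+w)^{1/2}}.$$
The last step uses $w\le\omega(\mathcal R)^2$ and, from Lemma 1(i), $\mathrm{vol}(\mathcal R)\lesssim\omega(\mathcal R)^2$. For $\pm1$-trees the final bound follows from the bound $Ch^q$ alone. By (6.3),
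$$\int_\Omega|\Delta_hF_m|\lesssim t_mh^q(h^j+w)^{-1/2}.\tag{6.11}$$

Put $u=h^{(a-s)/2}/y\le1$. The set where $|F_m-f|>2^{-q-1}u$ has volume at most $CP\ell(F_m)/u^2$. If $P\ell(F_m)<ch^a/y^3$ with $c$ small, this volume is at most $2^{-q-1}h^s/y$. Remove the $2^q$ corresponding translates of this set from the set in (3.2). What remains has volume at least $h^s/(2y)$, and on it $|\Delta_hF_m|\ge u/2$. So the left side of (6.11) is at least $h^{(a+s)/2}/(4y^2)$, which gives $t_m\gtrsim\tau(h)/y^2$. $\square$

### 6.5 Proofs of the main results

*Proof of Theorem 1:* For $m\le nN$ we have $m/(nN)\le v(m)$. Lemma 4 thus gives $W_m/n\lesssim\{\rho(m)m/(nN)\}^{1/2}\le\rho(m)$. Assertion (i) follows from Lemma 1(iv), since $P_n\ell(F_m)\le E_m\lesssim\rho(m)$.

For (ii), note that (C) gives $a<D-s$, so $v(m)\ge b(m)$ implies $m\ge\sqrt n$. Put $k=\lfloor m/\Lambda_4\rfloor$. By (3.1),
$$\rho(k)\le v(m)/\sqrt{\Lambda_4}+2\Lambda_4b(m).$$
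Choose first $\Lambda_4$ and then the constant $C$ in (ii) sufficiently large. By Lemma 4, this $k$ satisfies the hypotheses of Lemma 6, which proves (ii).

For (iii), it remains to treat those $m$ with $v(m)<(\log n)^Cb(m)$. For them, Lemma 4 gives $t_m^2\lesssim mb(m)$. Let $h$ be the largest dyadic number below $b(m)^{1/a}/\Lambda_5$. By (6.6),
$$\tau(h)^2\ge\Lambda_5^{D-s-a}\,mb(m).$$
Since $h\ge n^{-C}$, condition (3.2) holds with $y$ at most a power of $\log n$ which does not depend on $\Lambda_5$. For large $\Lambda_5$, the second alternative of Lemma 7 is therefore impossible. The first gives $\mathrm{MSE}_m\gtrsim h^a\gtrsim\rho(m)$. $\square$

*Proof of Theorem 2:* From (3.1) we have $m_n\ge n^c$ and $n^{c-1}\le r_n\le n^{-c}$. Also $m_n\le nr_n(1+Nr_n)=o(M_n)$.

Let $h$ be the largest dyadic number below $r_n^{1/a}/\Lambda_6$, with $\Lambda_6$ chosen below. Take
$$f(x)=c\,h^{(a-s)/2}\chi(x_1,\ldots,x_q)\prod_{i\le q}\sin(\pi x_i/h).$$
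For $\mathcal H^\alpha$, let $\chi$ be the cutoff of section 4.4. For $\mathcal{BV}$, let $\chi$ be the indicator of $(1/4,1/4+2h]\times(1/4,3/4]^{q-1}$. In the latter case $f$ has Lipschitz constant $O(1/h)$ and is supported on a set of volume $O(h)$. So in both cases $f$ belongs to the class if $c$ is small, and $Pf^2\le Ch^a$.

Wherever $\chi=1$ at all $2^q$ points involved, $\Delta_hf=(-2)^qf$. Hence (3.2) holds at this $h$ with a constant $y$.

By Markov's inequality and (6.4), $T_0\le\Lambda_7h^a$ with probability tending to one, where $\Lambda_7$ does not depend on $\Lambda_6$. Let $m_0$ be the least integer with $v(m_0)\ge\Lambda_3\Lambda_7h^a$. If $\Lambda_6$ is large, then $\Lambda_3\le m_0\le m_n$ for large $n$, and $v(m_0)\le2\Lambda_3\Lambda_7h^a$.

For $m_0\le m\le M_n$, Lemma 6 with $k=0$ gives $\mathrm{MSE}_m\gtrsim v(m)\ge h^a$.

For $m\le m_0$, the same lemma gives $t_m^2\le t_{m_0}^2\lesssim m_nh^a$, with a factor which does not depend on $\Lambda_6$. By (6.6), however, $\tau(h)^2\ge\Lambda_6^{D-s}m_nh^a$, and $D-s\ge1$. For large $\Lambda_6$, Lemma 7 therefore gives $\mathrm{MSE}_m\ge ch^a$. Since $h^a\gtrsim r_n$, the theorem follows. $\square$

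*Proof of Corollaries 1 and 2:* Condition on the training sample. There are at most $n^2$ functions $\bar F_m-f$, each bounded by 3. By Bernstein's inequality and a union bound, their squared norms on the validation sample agree with $\mathrm{MSE}_m$ up to a factor 2 and an additive term $C\log n/n$. By the sub-Gaussian bound, their inner products with the validation errors are at most $C(\log n/n)^{1/2}$ times these norms in absolute value. Hence, with probability tending to one,
$$\mathrm{MSE}_{\hat m}\le C\Big(\min_{m\le M_n}\mathrm{MSE}_m+\frac{\log n}n\Big).$$
Corollary 1 follows from Theorem 1(i) at $m=\lceil m_n\rceil$ and from Theorem 1(iii). For $N\approx1$, formula (4.1) gives $r_n\approx n^{-a/(a+D-s)}$, because $a\ge s$ and $D\ge q$. Corollary 2 now follows from Theorem 2 and Corollary 1. $\square$

## References

[1] Barron, A.R., Cohen, A., Dahmen, W. and DeVore, R.A. (2008). Approximation and learning by greedy algorithms. Ann. Statist. **36**, 64–94.

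[2] Bickel, P.J., Ritov, Y. and Zakai, A. (2006). Some theory for generalized boosting algorithms. J. Mach. Learn. Res. **7**, 705–732.

[3] Blanchard, G., Lugosi, G. and Vayatis, N. (2003). On the rate of convergence of regularized boosting classifiers. J. Mach. Learn. Res. **4**, 861–894.

[4] Bühlmann, P. (2002). Consistency for $L_2$Boosting and matching pursuit with trees and tree-type basis functions. Technical report, ETH Zürich.

[5] Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. J. Amer. Statist. Assoc. **98**, 324–339.

[6] DeVore, R.A. and Temlyakov, V.N. (1996). Some remarks on greedy algorithms. Adv. Comput. Math. **5**, 173–187.

[7] Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation.* Birkhäuser, Cham.

[8] Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. Ann. Statist. **49**, 769–792.

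[9] Friedman, J.H. (2001). Greedy function approximation: a gradient boosting machine. Ann. Statist. **29**, 1189–1232.

[10] Hastie, T., Tibshirani, R. and Friedman, J. (2009). *The Elements of Statistical Learning*, 2nd ed. Springer, New York.

[11] Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

[12] Klusowski, J.M. and Siegel, J.W. (2025). Sharp convergence rates for matching pursuit. IEEE Trans. Inform. Theory **71**(7). arXiv:2307.07679.

[13] Korostelev, A.P. and Tsybakov, A.B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

[14] Livshits, E.D. (2004). Rate of convergence of pure greedy algorithms. Math. Notes **76**, 497–510.

[15] Livshits, E.D. (2007). Optimality of the greedy algorithm for some function classes. Sb. Math. **198**, 691–709.

[16] Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Proc. **41**, 3397–3415.

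[17] Schuler, A., Li, Y. and van der Laan, M. (2022). Lassoed tree boosting. arXiv:2205.10697.

[18] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist. **10**, 1040–1053.

[19] Wei, Y., Yang, F. and Wainwright, M.J. (2019). Early stopping for kernel boosting algorithms: a general analysis with localized complexities. IEEE Trans. Inform. Theory **65**, 6685–6703.

[20] Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and consistency. Ann. Statist. **33**, 1538–1579.
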